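\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}

\title{A Tangent-Line Proof of Concentration for Incomplete U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Attach independent random vectors $X_1,\ldots,X_n$ to the nodes of a graph $G=(V,E)$ and a kernel $h_e$ to each edge, and put
\[
U=\sum_{e=(i,j)\in E}h_e(X_i,X_j).
\]
Ke (2026) proved that if the summands are sub-Gaussian and $G$ has a proper $K$-edge-coloring, then $U$ obeys the tail bound for independent sums with the exponent divided by $K$.

We prove this theorem, with the same hypotheses and constant, by adding up $K$ instances of $1+x\leq\ee^x$ and taking one expectation. The proof needs no weights and no bound on the moment generating function of $U$. It uses none of the inequalities of Jensen, Cauchy--Schwarz, H\"older, Finner or Shearer on which earlier proofs rest. The argument also covers Bernstein-type bounds, kernels of order $m$, and doubly indexed observations.
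\end{abstract}

\section{Introduction} \label{sec:Intro}

A U-statistic of order two \citep{hoeffding1948} sums a kernel over all pairs of observations, and an incomplete U-statistic \citep{blom1976} saves computation by keeping only some pairs. We work in the general setting of \citet{ke2026}. The observations $X_1,\ldots,X_n\in\mathbb{R}^p$ are independent, with arbitrary distributions. The retained pairs are the edges of a fixed graph $G=(V,E)$ on $V=\{1,\ldots,n\}$, with $E\neq\emptyset$, and each edge $e=(i,j)$ carries its own kernel $h_e$, symmetric or not. The object of study is
\begin{equation} \label{U}
U=\sum_{e=(i,j)\in E}h_e(X_i,X_j).
\end{equation}
We write $Z_e=h_e(X_i,X_j)-\E h_e(X_i,X_j)$ for the centered summands.

A \emph{proper $K$-edge-coloring} partitions $E$ into classes $E_1,\ldots,E_K$, each consisting of node-disjoint edges. The main theorem of \citet{ke2026} says that if such a coloring exists and each $Z_e$ is sub-Gaussian with parameter $\sigma_e^2$, then
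\begin{equation} \label{target}
\Prob(U-\E U>t)\leq\exp\Bigl\{-\frac{t^2}{2Kv}\Bigr\},\qquad\mbox{where}\quad v=\sum_{e\in E}\sigma_e^2 .
\end{equation}
Each class sum $S_k=\sum_{e\in E_k}Z_e$ has independent terms. The only difficulty is to combine $S_1,\ldots,S_K$, which are dependent and may have very different sizes. We know of three earlier routes to \eqref{target}.

The first goes back to \citet{hoeffding1963}. \citet{janson2004} developed it for bounded variables with a dependency graph, and it is the route taken by \citet{ke2026}. One writes $U-\E U$ as a convex combination of rescaled class sums, with weights proportional to $(\sum_{e\in E_k}\sigma_e^2)^{1/2}$. Jensen's inequality then bounds the moment generating function of $U$, and the Cauchy--Schwarz inequality removes the square roots.

The second, the simplest we know of, is the proof of Janson's inequality by \citet{pelekis2015}. They treat bounded variables, but their argument applies equally to sub-Gaussian ones. Its key step is the $K$-factor H\"older inequality
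\begin{equation} \label{holder}
\E\prod_{k=1}^K\ee^{\lambda S_k}\leq\prod_{k=1}^K\bigl(\E\,\ee^{K\lambda S_k}\bigr)^{1/K},
\end{equation}
which they derive from the concavity of the geometric mean and the multivariate Jensen inequality. Independence within classes and the Chernoff bound finish the proof.

The third replaces the coloring by a deeper inequality on product spaces. This is either the generalized H\"older inequality of \citet{finner1992}, proved by induction on the number of variables (see also \citealp{wang2017,duppala2023}), or Shearer's entropy lemma \citep{gavinsky2015}.

We show that no such intermediate inequality is needed. The idea is to \emph{shift} the class sums. After suitable constants are subtracted from $\lambda S_1,\ldots,\lambda S_K$, the resulting variables $W_1,\ldots,W_K$ have two properties. Each $\E\,\ee^{W_k}$ is at most the right side of \eqref{target}, whatever the size of the class. Moreover, $W_1+\cdots+W_K\geq0$ on the tail event. Since this condition is linear, it suffices to compare $\ee^x$ with one fixed line, its tangent at the origin.

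The ingredients are familiar. Exponentials normalized to have mean at most one are known as Chernoff e-values \citep{chi2022}, and averaging is the standard way to merge dependent e-values \citep{vovk2021}. Summing the inequality $1+x\leq\ee^x$ is in the spirit of P\'olya's proof of the arithmetic--geometric mean inequality \citep[Chapter~2]{steele2004}. Our contribution is the direct argument that results from putting these together; we claim no novelty for the tail bounds. Section~\ref{sec:Main} gives the proof, and Section~\ref{sec:Ext} adapts it to the other settings of \citet{ke2026}.

\section{A Direct Proof of the Concentration Inequalities} \label{sec:Main}

We keep the notation $Z_e$ and $v$ from above. The following is Theorem~1 of \citet{ke2026}, stated for the slightly larger event $\{U-\E U\geq t\}$.

\begin{thm}[Main result] \label{thm:main}
Assume that $G$ has a proper $K$-edge-coloring and that there are numbers $\sigma_e>0$ with
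\begin{equation} \label{subG}
\E\,\ee^{\lambda Z_e}\leq\ee^{\lambda^2\sigma_e^2/2}\qquad\mbox{for all $e\in E$ and $\lambda>0$}.
\end{equation}
Then every $t>0$ satisfies
\[
\Prob(U-\E U\geq t)\leq\exp\biggl\{-\frac{t^2}{2K\sum_{e\in E}\sigma_e^2}\biggr\}.
\]
\end{thm}

\begin{proof}
Put $\lambda=t/v$ and $a=t^2/(2Kv)$. For each color class $E_k$, let
\[
W_k=-a+\sum_{e\in E_k}\Bigl(\lambda Z_e-\frac{\lambda^2\sigma_e^2}{2}\Bigr).
\]
The edges of $E_k$ are node-disjoint, so their $Z_e$ are independent, and \eqref{subG} gives $\E\,\ee^{W_k}\leq\ee^{-a}$. Since $Ka=\lambda^2v/2=\lambda t/2$, we have, for every outcome,
\begin{equation} \label{tangent}
\sum_{k=1}^K\ee^{W_k}\;\geq\;\sum_{k=1}^K(1+W_k)\;=\;K+\lambda(U-\E U-t).
\end{equation}
The left side is therefore at least $K$ when $U-\E U\geq t$, and it is always positive. Hence
\[
K\,\Prob(U-\E U\geq t)\;\leq\;\sum_{k=1}^K\E\,\ee^{W_k}\;\leq\;K\ee^{-a}. \qedhere
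\]
\end{proof}

This is the entire proof. For $K=1$ it is the textbook Chernoff argument for independent sums, a case that every proof of the theorem must cover. The passage to general $K$ costs only the line \eqref{tangent}.

Even the convexity in \eqref{tangent} can be avoided, at the price of a limit, by the standard tensor power trick \citep{tao2008}. Take $r$ independent copies of the data, giving variables $W_k^{(1)},\ldots,W_k^{(r)}$. If $U-\E U\geq t$ in every copy, then $\sum_k\sum_sW_k^{(s)}\geq0$, so $\sum_sW_k^{(s)}\geq0$ for some $k$. For a fixed $k$, Markov's inequality bounds the probability of this by $(\E\,\ee^{W_k})^r\leq\ee^{-ra}$. A union bound gives $\Prob(U-\E U\geq t)^r\leq K\ee^{-ra}$. Taking $r$th roots and letting $r\to\infty$ proves the theorem again.

Now let $N=|E|$ and let $d_{\max}$ be the largest degree in $G$. By the theorem of \citet{vizing1964}, every simple graph has a proper $(d_{\max}+1)$-edge-coloring. As in \citet{ke2026}, this gives an explicit bound.

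\begin{cor}[Degree form] \label{cor:degree}
If $G$ is simple and \eqref{subG} holds, then with $\sigma^2=v/N$ and any $t>0$,
\[
\Prob\Bigl(\frac{U-\E U}{N}\geq t\Bigr)\leq\exp\biggl\{-\frac{Nt^2}{2(d_{\max}+1)\sigma^2}\biggr\}.
\]
\end{cor}

We turn to bounded kernels. For a Bernstein-type bound, \citet{ke2026} invokes a further theorem on colorings whose classes have nearly equal sizes. The shifts make this unnecessary, as does H\"older's inequality in the Bennett-type bound of \citet{pelekis2015}.

\begin{thm}[Bernstein-type] \label{thm:bernstein}
Assume that $G$ has a proper $K$-edge-coloring, that $|Z_e|\leq b$ for all $e\in E$, and that $\sum_{e\in E}\mathrm{Var}(Z_e)\leq\tau^2$, where $b,\tau>0$. Then every $t>0$ satisfies
\[
\Prob(U-\E U\geq t)\leq\exp\biggl\{-\frac{t^2}{2K(\tau^2+bt/3)}\biggr\}.
\]
\end{thm}

\begin{proof}
Put $\lambda=t/(\tau^2+bt/3)$ and $a=\lambda t/(2K)$, so that $1-\lambda b/3=\lambda\tau^2/t>0$. Since $\E Z_e=0$ and $r!\geq2\cdot3^{r-2}$ for $r\geq2$,
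\[
\E\,\ee^{\lambda Z_e}\leq1+\mathrm{Var}(Z_e)\sum_{r\geq2}\frac{\lambda^rb^{r-2}}{r!}\leq\ee^{\psi_e},
\qquad\mbox{where}\quad\psi_e=\frac{\lambda^2\,\mathrm{Var}(Z_e)}{2(1-\lambda b/3)}.
\]
Let $W_k=-a+\sum_{e\in E_k}(\lambda Z_e-\psi_e)$. Independence gives $\E\,\ee^{W_k}\leq\ee^{-a}$. Because $\sum_e\psi_e\leq\lambda t/2=Ka$,
\[
\sum_{k=1}^K\ee^{W_k}\geq\sum_{k=1}^K(1+W_k)\geq K+\lambda(U-\E U-t).
\]
As before, it follows that $\Prob(U-\E U\geq t)\leq\ee^{-a}$.
\end{proof}

When every variance is at most $\sigma^2$, Theorem~6 of \citet{ke2026} is the case $K=d_{\max}+1$ and $\tau^2=N_*\sigma^2$ at the threshold $N_*t$, where $N_*=K\lceil N/K\rceil\geq N$.

\section{Extensions} \label{sec:Ext}

The proof of Theorem~\ref{thm:main} gives equal importance to $K$ disjoint classes. The remaining settings of \citet{ke2026} are covered by letting the classes overlap and have unequal probabilities. Nothing in this section is needed for Theorem~\ref{thm:main}.

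Let $(Z_e)_{e\in E}$ now be any finite nonempty family of random variables. Call $I\subseteq E$ \emph{independent} if the variables $(Z_e)_{e\in I}$ are mutually independent.

\begin{thm}[Random classes] \label{thm:random}
Assume \eqref{subG}. Let $\pi$ be a probability distribution on the independent subsets of $E$ such that $p_e=\sum_{I\ni e}\pi_I$ is positive for each $e$. Then every $t>0$ satisfies
\[
\Prob\Bigl(\sum_{e\in E}Z_e\geq t\Bigr)\leq\exp\biggl\{-\frac{t^2}{2\sum_{e\in E}\sigma_e^2/p_e}\biggr\}.
\]
\end{thm}

\begin{proof}
Put $\lambda=t/\sum_e(\sigma_e^2/p_e)$ and $a=\lambda t/2$. For each independent $I$, let
\[
W_I=-a+\sum_{e\in I}\Bigl(\frac{\lambda Z_e}{p_e}-\frac{\lambda^2\sigma_e^2}{2p_e^2}\Bigr).
\]
Independence and \eqref{subG}, applied at $\lambda/p_e$, give $\E\,\ee^{W_I}\leq\ee^{-a}$. Also,
\[
\sum_I\pi_I\,\ee^{W_I}\geq\sum_I\pi_I(1+W_I)=1+\lambda\Bigl(\sum_{e\in E}Z_e-t\Bigr).
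\]
The left side is positive, is at least $1$ on the event in question, and has mean at most $\ee^{-a}$. The event thus has probability at most $\ee^{-a}$.
\end{proof}

\subsection{Kernels of order $m$}

Let $E$ be the edge set of an $m$-uniform hypergraph on $V$, and let
\[
U=\sum_{e=(i_1,\ldots,i_m)\in E}h_e(X_{i_1},\ldots,X_{i_m}).
\]
Pairwise disjoint hyperedges again give independent summands. Theorems~\ref{thm:main} and~\ref{thm:bernstein} therefore hold for this $U$, with the same proofs. The first of these statements is Theorem~7 of \citet{ke2026}.

Fractional colorings are covered as well. Suppose that independent sets $I$ carry weights $w_I\geq0$ with $\sum_{I\ni e}w_I=1$ for every $e$, and let $\chi=\sum_Iw_I$. Taking $\pi_I=w_I/\chi$ in Theorem~\ref{thm:random} gives \eqref{target} with $\chi$ in place of $K$. This is the sub-Gaussian form of Theorem~2.1 of \citet{janson2004}.

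\subsection{Doubly indexed observations}

Suppose that node $i$ holds observations $X_{i1},\ldots,X_{iL_i}$, and that all observations are independent. Let $G=(V,E)$ be simple, and let $G_i$ be a simple graph on $\{1,\ldots,L_i\}$ with edge set $F_i$ and largest degree $d_{i,\max}$. \citet{ke2026} considers the between-node and within-node statistics
\[
U_1=\sum_{e=(i,j)\in E}\sum_{\ell=1}^{L_i}\sum_{k=1}^{L_j}h_e(X_{i\ell},X_{jk}),\qquad
U_2=\sum_{i=1}^n\sum_{e=(\ell,k)\in F_i}h_{i,e}(X_{i\ell},X_{ik}).
\]
Corollaries~8 and~9 of that paper each follow from one choice of $\pi$.

\begin{cor} \label{cor:double}
Assume that the centered summands of $U_1$ and $U_2$ satisfy \eqref{subG} with parameters $\sigma_e^2$ and $\sigma_{i,e}^2$, respectively. Then every $t>0$ satisfies
\begin{align*}
\Prob(U_1-\E U_1\geq t)&\leq\exp\biggl\{-\frac{t^2}{2(d_{\max}+1)\sum_{e=(i,j)\in E}L_iL_j\max(L_i,L_j)\,\sigma_e^2}\biggr\},\\
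\Prob(U_2-\E U_2\geq t)&\leq\exp\biggl\{-\frac{t^2}{2\sum_{i=1}^n(d_{i,\max}+1)\sum_{e\in F_i}\sigma_{i,e}^2}\biggr\}.
\end{align*}
\end{cor}

\begin{proof}
For $U_1$, choose a class uniformly from a proper $(d_{\max}+1)$-edge-coloring of $G$. For each edge $e=(i,j)$ of that class, choose a uniform residue $r_e$ modulo $M_e=\max(L_i,L_j)$, and keep the summands $(e,\ell,k)$ with $\ell+k\equiv r_e\pmod{M_e}$. Under this congruence each of $\ell$ and $k$ determines the other, so no two kept summands share an observation. The summand $(e,\ell,k)$ is kept with probability $1/\{(d_{\max}+1)M_e\}$, and Theorem~\ref{thm:random} gives the first bound.

For $U_2$, choose for each $i$ a uniform class of a proper $(d_{i,\max}+1)$-edge-coloring of $G_i$, and keep the summands in the chosen classes. Again no two of them share an observation. The summand $(i,e)$ is kept with probability $1/(d_{i,\max}+1)$, and Theorem~\ref{thm:random} gives the second bound.
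\end{proof}

\section{Discussion} \label{sec:Discuss}

Theorem~\ref{thm:main} rests on three facts: expectations of independent factors multiply, $1+x\leq\ee^x$, and Markov's inequality. Compared with \citet{janson2004} and \citet{ke2026}, the weights, the rescaling, Jensen's inequality and the Cauchy--Schwarz inequality have all disappeared.

The closest earlier proof is that of \citet{pelekis2015}. If \eqref{holder} is quoted without proof, their argument is about as long as ours, but \eqref{holder} is exactly the step that handles the dependence. The usual elementary proof of \eqref{holder} normalizes the factors and applies the arithmetic--geometric mean inequality. That inequality in turn follows from the tangent to $\ee^x$ at the mean of the exponents, which here is a random point. Our argument can be seen as a shortcut through this chain. A tail bound concerns only one threshold, so one deterministic tangent suffices, and neither intermediate inequality has to be proved or quoted.

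The argument shares the limitations of other coloring proofs. Finner's inequality uses the product structure more fully and allows $d_{\max}$ in place of $K$. For simple graphs this lowers the best $K$ by at most one, but for hypergraphs the saving can be larger. In addition, the bounds involve only the marginal laws of the summands, so they do not detect degeneracy or the smaller conditional variances that appear in \citet{maurer2022}. It would be interesting to know whether those refinements admit an equally direct proof.

\end{document}
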